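# Coordinate-free integration via the ε-subdifferential sets of nonconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We fix one ε > 0 and regard the sets $\partial_\varepsilon f(x)$ as an abstract family of sets, with no base points, topology or linear structure. We prove that, in real Banach spaces of dimension at least three, this family determines the space up to isomorphism. It also determines the lower semicontinuous (lsc) convex envelope of $f$ up to an affine change of variables, a positive factor and an affine summand. The functions need not be convex. We assume that their conjugates have nonempty open domains and that their truncations $\min\{f,c\}$ are uniformly continuous on bounded sets. The result fails in dimension one, and it fails if either assumption is removed; dimension two is left open. For the same class of functions, in dimension at least two, we also construct the lsc convex envelope from the operator $\partial_\varepsilon f$ for a single ε.

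**Key words.** integration, ε-subdifferential, lsc convex envelope, epi-pointed functions, Bregman divergence, fundamental theorem of projective geometry.

**Mathematics Subject Classification (2020):** 49J52, 26B25, 46B04, 51B10.

## 1 Introduction

An integration theorem tells us how much first-order information is needed to identify a function. The model is the Moreau–Rockafellar theorem [14]: two proper lsc convex functions on a Banach space which satisfy $\partial f\subset\partial g$ differ by a constant. For nonconvex functions the Legendre-Fenchel subdifferential may be too small for this purpose, and Correa, García and Hantoute [4] turned to the ε-subdifferential. For an epi-pointed function $f$, that is, one with $\operatorname{int}(\operatorname{dom}f^*)\neq\emptyset$, they proved

$$\partial_\varepsilon f\subset\partial_\varepsilon g\ \text{ for all small }\varepsilon>0\ \Longrightarrow\ \overline{\operatorname{co}}f=(\overline{\operatorname{co}}g)\,\square\,\sigma_{\operatorname{dom}f^*}+\text{constant},\tag{1}$$

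where $\square$ is the inf-convolution and $\sigma$ denotes a support function. The convex case appears in [10], and [5] treats general functions on locally convex spaces. Another line of work reduces the data to the subgradient of least norm, or to its length [6, 13]. Data with a fixed tolerance are used in [1] to bound differences of function values.

These results take the linear structure for granted. One knows to which point each subgradient belongs, and one can pair subgradients with increments. We show that a positive tolerance makes this knowledge unnecessary. We keep only the family

$$\mathcal S_\varepsilon(f):=\{\partial_\varepsilon f(x)\mid x\in X\}\setminus\{\emptyset\}$$

for one ε, which need not be small, and we allow the elements of these sets to be renamed by an arbitrary bijection. For admissible functions (Definition 1) on Banach spaces $X$, $Y$ of dimension at least three, we prove

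$$\mathcal S_\varepsilon(f)\cong\mathcal S_\delta(g)\ \Longrightarrow\ \overline{\operatorname{co}}g(Ax+y_0)=\frac{\delta}{\varepsilon}\,\overline{\operatorname{co}}f(x)+\text{an affine function of }x,\tag{2}$$

for some linear isomorphism $A:X\to Y$ and some $y_0\in Y$. The renaming itself is necessarily affine. Every continuous supercoercive function on $\mathbb R^n$ is admissible. Nothing similar holds for ε = 0, since the subdifferentials of a smooth convex function are just singletons.

For $f=\frac12\|\cdot\|^2$ on a Euclidean space, $\mathcal S_\varepsilon(f)$ consists of the balls of one radius. Thus (2) is related to the theorem of Beckman and Quarles [3] that a self-map of $\mathbb R^n$, $n\geq2$, which preserves one distance is an isometry. A general function offers no symmetries to work with, and our proof passes through projective geometry instead. It borrows from Möbius geometry [9, 11] the device of representing a point by the chords through it. Fundamental theorems of geometry were used for a different characterization problem in convex analysis in [2].

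### 1.1 Problem formulation and notation

Throughout, $X$ and $Y$ are nonzero real Banach spaces, $f:X\to\mathbb R\cup\{+\infty\}$ and $g:Y\to\mathbb R\cup\{+\infty\}$ are proper, and $\varepsilon,\delta>0$ are fixed. The letters $p,q,r$ denote elements of dual spaces. Interiors and boundaries refer to the norm topology, while spans are algebraic.

We write $f^*$ for the conjugate of $f$, and set $\Omega_f:=\operatorname{dom}f^*$. When $\Omega_f\neq\emptyset$, the lsc convex envelope is $\overline{\operatorname{co}}f(x)=\sup_p\{\langle p,x\rangle-f^*(p)\}$. The Fenchel–Young gap and the ε-subdifferential are

$$D_f(x,p):=f(x)+f^*(p)-\langle p,x\rangle\geq0,\qquad \partial_\varepsilon f(x):=\{p\in X^*\mid D_f(x,p)\leq\varepsilon\}.$$

For $p\in\Omega_f$ we have $\inf_xD_f(x,p)=0$, so the members of $\mathcal S_\varepsilon(f)$ cover $\Omega_f$. For $x,y\in\operatorname{dom}f$, the difference $D_f(x,\cdot)-D_f(y,\cdot)$ is affine on $\Omega_f$. We put

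$$R_f:=\{x\mid D_f(x,p)<\varepsilon\text{ for some }p\}=\{x\in\operatorname{dom}f\mid f(x)<\overline{\operatorname{co}}f(x)+\varepsilon\}.$$

The same notation is used for $g$, with δ in place of ε.

**Definition 1** *The function $f$ is admissible if*

(A1) *$\Omega_f$ is nonempty and open;*

(A2) *for each $c\in\mathbb R$, the function $\min\{f,c\}$ is uniformly continuous on bounded sets.*

Condition (A1) strengthens epi-pointedness. Condition (A2) implies that $f$ is continuous as a map into $(-\infty,+\infty]$, and is equivalent to this in finite dimensions. In particular, $\operatorname{dom}f$ and $R_f$ are nonempty open sets. A real-valued function which is uniformly continuous on bounded sets and supercoercive ($f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$) is admissible. So is the barrier $-\log\det$ of the positive definite matrices.

**Definition 2** *An isomorphism from $\mathcal S_\varepsilon(f)$ to $\mathcal S_\delta(g)$ is a bijection $\beta:\Omega_f\to\Omega_g$ such that $\{\beta(C)\mid C\in\mathcal S_\varepsilon(f)\}=\mathcal S_\delta(g)$.*

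**Problem formulation.** We ask which isomorphisms exist, and what their existence says about $f$ and $g$. No continuity or measurability of β is assumed. Affine changes of variables, addition of affine functions, and simultaneous rescaling of $f$ and ε all produce isomorphisms. Also, the values of $f$ above $\overline{\operatorname{co}}f+\varepsilon$ leave no trace in the family. Any answer must allow for these ambiguities.

Section 2 recovers boundaries and certain plane sections from the abstract family. Section 3 proves (2) in Theorem 8 and gives consequences and counterexamples. Section 4 constructs the lsc convex envelope (Theorem 12).

## 2 Geometry of the ε-subdifferential sets

In this section $f$ and $g$ are admissible, and we abbreviate $D_f$ to $D$. We denote by $(f^*)'(p;r)$ the one-sided derivative of $f^*$ at $p$ in the direction $r$.

**Lemma 1** *The following statements hold.*

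(i) *For $x\in\operatorname{dom}f$ and $p\in\Omega_f$, the functions $D(\cdot,p)$ and $D(x,\cdot)$ are continuous into $[0,+\infty]$ and tend to $+\infty$ with the norm of their variable.*

(ii) *For $p\in\Omega_f$ and $r\in X^*$, there are $\rho>0$ and a bounded sequence $(w_n)\subset X$ such that*
$$D(w_n,p)\to0,\qquad\langle r,w_n\rangle\to(f^*)'(p;r),\qquad D(w,p)<\varepsilon\ \text{ whenever }\|w-w_n\|\leq\rho.$$

(iii) *For every $x\in X$,*
$$\operatorname{int}\partial_\varepsilon f(x)=\{D(x,\cdot)<\varepsilon\},\qquad\operatorname{bd}\partial_\varepsilon f(x)=\{D(x,\cdot)=\varepsilon\}.$$
*If $x\in R_f$, this boundary affinely spans $X^*$, and no other point has the same ε-subdifferential as $x$.*

**Proof.** (i) The lsc convex function $f^*$ is continuous on its open domain. At other points, lower semicontinuity is continuity into $(-\infty,+\infty]$. If $f^*\leq M$ on the ball of radius η about $p$, then $f(w)-\langle p,w\rangle\geq\eta\|w\|-M$ for all $w$. In the same way, an upper bound for $f$ near $x$ gives the growth of $D(x,\cdot)$.

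(ii) Put $\varphi(t):=f^*(p+tr)$. Take small $t_n\downarrow0$ and points $w_n$ with $D(w_n,p+t_nr)\leq t_n^2$. The inequalities $D(w_n,p)\geq0$ and $D(w_n,p+2t_nr)\geq0$ give
$$\frac{\varphi(t_n)-\varphi(0)}{t_n}-t_n\leq\langle r,w_n\rangle\leq\frac{\varphi(2t_n)-\varphi(t_n)}{t_n}+t_n.$$
Hence $\langle r,w_n\rangle\to(f^*)'(p;r)$, and
$$D(w_n,p)\leq t_n^2+\varphi(0)-\varphi(t_n)+t_n\langle r,w_n\rangle\to0.$$
By (i), the sequence $(w_n)$ is bounded, and therefore so is $(f(w_n))$. Discard finitely many terms so that $D(w_n,p)\leq\varepsilon/2$. Then (A2), with $c>\sup_nf(w_n)+\varepsilon$, provides ρ.

(iii) By (i), the set $\partial_\varepsilon f(x)$ is closed, and its points with $D(x,p)<\varepsilon$ are interior. Suppose that an interior point $p$ has $D(x,p)=\varepsilon$. By convexity, $D(x,\cdot)$ is constant on a ball of some radius η about $p$. For $q$ in this ball and $w\in\operatorname{dom}f$,
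$$0\leq D(w,q)=D(w,p)+\langle q-p,x-w\rangle.$$
Thus $D(w,p)\geq\eta\|w-x\|$. The sequence in (ii) then converges to $x$, which gives the contradiction $D(x,p)=0$.

If $x\in R_f$, then $\partial_\varepsilon f(x)$ is bounded and convex with nonempty interior, so its boundary affinely spans $X^*$. If $\partial_\varepsilon f(x')=\partial_\varepsilon f(x)$, the affine function $D(x,\cdot)-D(x',\cdot)$ vanishes on that boundary. Hence $x'=x$. ■

The next lemma supplies the members of $\mathcal S_\varepsilon(f)$ that we shall need. By a *tilt* we mean a function $m(p)=\langle p,h\rangle+c$, with $h\in X\setminus\{0\}$, which vanishes somewhere in $\Omega_f$.

**Lemma 2** *Let $y\in\operatorname{dom}f$ and $s<\varepsilon$. For every tilt $m$ there are $t>0$ and $x\in\operatorname{dom}f$ such that*
$$D(x,p)-\varepsilon=D(y,p)-s-t\,m(p)\quad\text{for all }p\in\Omega_f.\tag{3}$$
*In particular, if $P\subset\Omega_f$ is a nonempty finite set with at most $\dim X$ points, then some $x$ satisfies $D(x,\cdot)-\varepsilon=D(y,\cdot)-s$ on $P$.*

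**Proof.** Let $m(p_0)=0$ with $p_0\in\Omega_f$. By Lemma 1(i), there is $t>0$ with $D(y+th,p_0)=D(y,p_0)+\varepsilon-s$. Put $x:=y+th$. Then (3) holds at $p_0$, and $D(x,p)-D(y,p)+tm(p)$ does not depend on $p$. For the last assertion, choose a tilt vanishing on $P$. ■

We now describe interiors and boundaries using membership alone. Say that $p_3\in\Omega_f$ lies *between* $p_1$ and $p_2$ if both of the following hold:

- every member of $\mathcal S_\varepsilon(f)$ containing $p_1$ and $p_2$ contains $p_3$;
- every member containing $p_3$ contains $p_1$ or $p_2$.

**Proposition 3** *Assume that $\dim X\geq3$, and let $C\in\mathcal S_\varepsilon(f)$.*

(i) *$C$ has nonempty interior if and only if it contains two distinct points with no third point between them.*

(ii) *Suppose that $\operatorname{int}C\neq\emptyset$ and $p\in C$. Then $p\in\operatorname{bd}C$ if and only if there is $q\in\Omega_f\setminus\{p\}$ such that each $p'\in C\setminus\{p\}$ lies outside some member containing $p$ and $q$.*

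**Proof.** Write $C=\partial_\varepsilon f(x)$.

(i) If $\operatorname{int}C=\emptyset$, then $D(x,\cdot)=\varepsilon$ on $C$. So $D(w,\cdot)$ is affine on $C$ for every $w\in\operatorname{dom}f$, and the midpoint of any two points of $C$ lies between them.

Otherwise, choose $p_0$ and $s$ with $D(x,p_0)<s<\varepsilon$. A line through $p_0$ contains exactly two points $p_1,p_2$ at which $D(x,\cdot)=s$. Let $p_3\in\Omega_f$ be a third point.

- If $D(x,p_3)>s$, the last assertion of Lemma 2 gives a member containing $p_1,p_2$ but not $p_3$.
- If $D(x,p_3)<s$, the same assertion, with $D(x,p_3)$ in place of $s$, gives a member containing $p_3$ but neither $p_1$ nor $p_2$.
- If $D(x,p_3)=s$, then $p_3$ is off the line. A tilt with $m(p_1)=m(p_2)=0>m(p_3)$ gives, by (3), a member containing $p_1,p_2$ but not $p_3$.

So $p_3$ does not lie between $p_1$ and $p_2$.

(ii) Let $p$ be interior and $q\neq p$. The segment $[p,q]$ contains another point of $C$, and this point belongs to every member containing $p$ and $q$. So the condition fails.

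Let $p\in\operatorname{bd}C$. Take $p_0\in\operatorname{int}C$ and $r:=p-p_0$. By convexity,
$$\gamma:=(f^*)'(p;r)-\langle r,x\rangle\geq D(x,p)-D(x,p_0)>0.$$
Take ρ and $(w_n)$ from Lemma 1(ii). Choose $\theta,\sigma>0$ with $\theta\sup_n\|w_n-x\|+\sigma\leq\rho$ and $\sigma\|r\|\leq\theta\gamma/2$. Then choose $t>0$ so that $q:=p+tr\in\Omega_f$ and
$$\frac{f^*(q)-f^*(p)}{t}<(f^*)'(p;r)+\frac{\theta\gamma}{2}.\tag{4}$$

Given $p'\in C\setminus\{p\}$, take a unit vector $k\in X$ with $\langle p-p',k\rangle>0$, and set
$$y_n:=w_n+\theta(w_n-x)+\sigma k.$$
We have $D(y_n,p)<\varepsilon$ and $\lim\langle r,y_n\rangle\geq(f^*)'(p;r)+\theta\gamma/2$. By (4), $D(y_n,q)<D(y_n,p)$ for large $n$.

The affine function $a(w):=f^*(p')-f^*(p)+\langle p-p',w\rangle$ equals $D(w,p')-D(w,p)$ on $\operatorname{dom}f$. Hence $a(x)\leq0$ and $\liminf a(w_n)\geq0$. For large $n$ it follows that
$$a(y_n)=(1+\theta)a(w_n)-\theta a(x)+\sigma\langle p-p',k\rangle>0.$$
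Lemma 2, with $y=y_n$, $s=D(y_n,p)$ and $P=\{p,q,p'\}$, now gives a member containing $p$ and $q$ but not $p'$. ■

For the rest of this section, $X$ and $Y$ have dimension at least three and β is an isomorphism from $\mathcal S_\varepsilon(f)$ to $\mathcal S_\delta(g)$.

**Lemma 4** *We have $\beta(\operatorname{bd}C)=\operatorname{bd}\beta(C)$ for every $C\in\mathcal S_\varepsilon(f)$. There is a unique bijection $\alpha:R_f\to R_g$ with $\beta(\partial_\varepsilon f(x))=\partial_\delta g(\alpha x)$, and*
$$\operatorname{sign}\big(D_g(\alpha x,\beta p)-\delta\big)=\operatorname{sign}\big(D(x,p)-\varepsilon\big)\quad\text{for }x\in R_f,\ p\in\Omega_f.\tag{5}$$
*For each $q\in\Omega_g$, the function $x\mapsto D_g(\alpha x,q)$ is continuous on $R_f$.*

**Proof.** The criteria in Proposition 3 are invariant under β. Together with Lemma 1(iii), this proves everything except continuity.

Let $x_n\to x$ in $R_f$, and consider the affine functions $a_n:=D_g(\alpha x_n,\cdot)-D_g(\alpha x,\cdot)$. Fix a line through $q$ which meets the interior of $\partial_\delta g(\alpha x)$. It meets the boundary at two points $q_-$ and $q_+$.

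Given a small $\eta>0$, choose on this line interior points $q'_\pm$ and exterior points $q''_\pm$, within distance η of $q_\pm$, at which $|D_g(\alpha x,\cdot)-\delta|<\eta$. By (5) and the continuity of $f$, for large $n$ these points are still interior and exterior, respectively, for $\partial_\delta g(\alpha x_n)$. Thus
$$a_n(q'_\pm)<\eta,\qquad a_n(q''_\pm)>-\eta.$$
Both points $q'_\pm$ lie in $[q''_-,q''_+]$, so $|a_n(q'_\pm)|<\eta$. Therefore $\limsup|a_n(q)|\leq M\eta$, with $M$ independent of small η, and $a_n(q)\to0$. ■

Call $(y,s)$ a *shallow pair* if $y\in\operatorname{dom}f$ and $\inf D(y,\cdot)<s<\varepsilon$. Then
$$K_{y,s}:=\{D(y,\cdot)<s\}$$
is a nonempty bounded open convex set with boundary $S_{y,s}:=\{D(y,\cdot)=s\}$. These sets are not part of the data. Nevertheless, β respects their plane sections after lifting to the graph of $g^*$. Put
$$W:=Y^*\times\mathbb R\times\mathbb R,\qquad\hat\beta(p):=(\beta p,\,g^*(\beta p),\,1)\in W.$$

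**Proposition 5** *Let $(y,s)$ be a shallow pair, $K:=K_{y,s}$ and $S:=S_{y,s}$.*

(i) *$\hat\beta$ maps affinely independent finite subsets of $S$ to linearly independent families.*

(ii) *If Π is a two-dimensional affine subspace meeting $K$, then $\hat\beta(\Pi\cap S)$ spans a subspace of dimension three.*

**Proof.** (i) The case of one point is clear. Let $p_0,\dots,p_k\in S$ be affinely independent, with $k\geq1$, and fix $j$. Choose a tilt which is positive at $p_j$ and zero at the other $p_i$. Lemma 2 gives $x$ with $D(x,p_j)<\varepsilon$ and $D(x,p_i)=\varepsilon$ for $i\neq j$. In particular, $x\in R_f$. The expression $D_g(\alpha x,\beta p)-\delta$ is a linear function of $\hat\beta(p)$. By (5), it vanishes at every $p_i$ except $p_j$. This proves independence.

(ii) Choose affinely independent points $p_1,p_2,p_3\in\Pi\cap S$ and put $q_i:=\beta p_i$. We first find $y'\in\operatorname{dom}g$ and $s'<\delta$ such that
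$$D_g(y',q_i)=s',\qquad i=1,2,3.\tag{6}$$

Take $p_0\in\Pi\cap K$ and set $\eta:=s-D(y,p_0)>0$. Choose $h\neq0$ with $\langle p_i-p_1,h\rangle=0$ for $i=2,3$. Choose $k_2,k_3\in X$ biorthogonal to $p_1-p_2$, $p_1-p_3$. For $u=(u_2,u_3)$, define
$$w(t,u):=y+th+u_2k_2+u_3k_3,\qquad F_i(t,u):=D(w(t,u),p_i)-\varepsilon.$$
Then $F_i=F_1+u_i$ for $i=2,3$, and $F_1(0,0)<0$. By Lemma 1(i), there is a first $t_1>0$ with $F_1(t_1,0)=\eta/2$. For $0\leq t\leq t_1$,
$$D(w(t,0),p_0)=F_1(t,0)+\varepsilon-\eta<\varepsilon,$$
so $w(t,0)\in R_f$. Hence, for small $a>0$, the map $w$ sends the box $Q:=[0,t_1]\times[-a,a]^2$ into $R_f$, with $F_1<0$ on the face $t=0$ and $F_1>0$ on the face $t=t_1$.

We use the Brouwer degree (see [7]). The linear homotopy from $(F_1,u_2,u_3)$ to $(t-t_1/2,u_2,u_3)$ has no zero on $\operatorname{bd}Q$. The map $F:=(F_1,F_2,F_3)$ is obtained from $(F_1,u_2,u_3)$ by a linear isomorphism, so $\deg(F,Q,0)\neq0$.

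By Lemma 4, the functions $\widetilde F_i:=D_g(\alpha w(\cdot),q_i)-\delta$ are continuous on $Q$ and have the same signs as the $F_i$. The linear homotopy from $F$ to $\widetilde F$ therefore has no zero on $\operatorname{bd}Q$. So $\deg(\widetilde F,Q,0)\neq0$, and $\widetilde F(Q)$ contains a neighborhood of the origin. In particular, it contains $(-b,-b,-b)$ for some $b>0$. This proves (6).

Now let $p_4\in\Pi\cap S$ and $q_4:=\beta p_4$. If $D(x,p_i)=\varepsilon$ for $i=1,2,3$, then the affine function $D(x,\cdot)-D(y,\cdot)$ equals $\varepsilon-s$ on $\Pi\cap\Omega_f$, and so $D(x,p_4)=\varepsilon$. Since β preserves boundaries, every member of $\mathcal S_\delta(g)$ whose boundary contains $q_1,q_2,q_3$ also has $q_4$ on its boundary.

Apply Lemma 2 to $g$, $y'$, $s'$ and a tilt $m$ vanishing at $q_1,q_2,q_3$. Such tilts exist because $\dim Y\geq3$. We obtain
$$D_g(y',q_4)-s'=t\,m(q_4)\quad\text{for some }t>0.$$
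The same holds for $-m$, with another positive $t$. Hence $D_g(y',q_4)=s'$, and $m(q_4)=0$ for every such tilt. So $q_4$ is an affine combination of $q_1,q_2,q_3$, and $g^*$ agrees with a single affine function at these four points. Thus $\hat\beta(p_4)$ lies in the span of $\hat\beta(p_1),\hat\beta(p_2),\hat\beta(p_3)$, which has dimension three by (i). ■

We need the following form of the fundamental theorem of projective geometry, valid in every dimension. Here $\mathbb P(V)$ is the projective space of $V$. The theorem in [8] gives a semilinear map, which is linear because the identity is the only field homomorphism $\mathbb R\to\mathbb R$.

**Proposition 6** [8] *Let $V_1,V_2$ be real vector spaces. Suppose that $\Phi:\mathbb P(V_1)\to\mathbb P(V_2)$ is injective, sends collinear points to collinear points, and has image not contained in a line. Then Φ is induced by an injective linear map.*

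Below we regard $X^*$ as an affine part of $\mathbb P(X^*\times\mathbb R)$.

**Proposition 7** *With the notation of Proposition 5, there is an injective linear map $L:X^*\times\mathbb R\to W$ such that*
$$L(p,1)\in\mathbb R\,\hat\beta(p)\quad\text{for all }p\in S.\tag{7}$$
*Let $M\subset X^*\times\mathbb R$ be a linear subspace such that $\mathbb P(M)$ has dimension at least two and meets $K$. Then every injective linear map $M\to W$ satisfying* (7) *on $S\cap\mathbb P(M)$ is a multiple of $L|_M$.*

**Proof.** Call a projective line or plane *secant* if it meets $K$. A secant line meets $S$ in exactly two points, and every secant line or plane is spanned by its points in $S$. For a secant line or plane Λ, let $\Lambda'\subset\mathbb P(W)$ be the projective span of $\hat\beta(\Lambda\cap S)$.

By Proposition 5, this operation sends lines to lines and planes to planes. It preserves inclusions and does not decrease the dimension of the span of finitely many secants. In particular, distinct secants have distinct images, and skew secant lines have skew images.

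Fix $z\in\mathbb P(X^*\times\mathbb R)$. Any two secant lines through $z$ lie in a secant plane, so their images meet. These images do not all lie in one plane, because $K$ does not. Hence they have a unique common point, which we call $\Phi(z)$. Indeed, take two of them, meeting at $o$. A third one outside their plane meets both, so it passes through $o$. Any one inside their plane meets that third line, so it also passes through $o$.

For $z\in S$, the point $\Phi(z)$ is represented by $\hat\beta(z)$. For a secant plane Π we have $\Phi(\Pi)\subset\Pi'$, since each point of Π lies on a secant line in Π. Every projective line lies in two distinct secant planes, so Φ maps it into a line. Any two distinct points lie on two skew secant lines, so Φ is injective. Its image is not contained in a line, by Proposition 5(i). Proposition 6 now gives $L$.

Finally, each point of $\mathbb P(M)$ is the intersection of two secant lines in $\mathbb P(M)$. So (7) determines the induced projective map on $\mathbb P(M)$, and therefore determines the linear map on $M$ up to a scalar. ■

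## 3 Integration formulas using the family of ε-subdifferential sets

We can now describe all isomorphisms.

**Theorem 8** *Let $X$ and $Y$ be real Banach spaces of dimension at least three. Let $f$ and $g$ be admissible functions on $X$ and $Y$, let $\varepsilon,\delta>0$, and put $\mu:=\delta/\varepsilon$. Suppose that β is an isomorphism from $\mathcal S_\varepsilon(f)$ to $\mathcal S_\delta(g)$. Then there are a continuous linear isomorphism $A:X\to Y$, points $y_0\in Y$ and $q_0\in Y^*$, and $c\in\mathbb R$ such that*
$$\beta p=\mu(A^*)^{-1}p+q_0\quad\text{for all }p\in\Omega_f,\tag{8}$$
$$\overline{\operatorname{co}}g(Ax+y_0)=\mu\,\overline{\operatorname{co}}f(x)+\langle q_0,Ax\rangle+c\quad\text{for all }x\in X.\tag{9}$$
*Moreover, $A(R_f)+y_0=R_g$, and for all $x\in R_f$ and $p\in\Omega_f$,*
$$g(Ax+y_0)=\mu f(x)+\langle q_0,Ax\rangle+c,\qquad D_g(Ax+y_0,\beta p)=\mu D_f(x,p).\tag{10}$$

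**Proof.** Put $V:=X^*\times\mathbb R\times\mathbb R$ and $v(p):=(p,f^*(p),1)$ for $p\in\Omega_f$. In both $V$ and $W$, let $e:=(0,1,0)$ and let ω be the last coordinate. For $y\in\operatorname{dom}f$ and $s\in\mathbb R$, define
$$\ell_{y,s}(p,t,\tau):=t-\langle p,y\rangle+(f(y)-s)\tau,$$
so that $\ell_{y,s}(v(p))=D_f(y,p)-s$. The corresponding functionals for $g$ are denoted by $\tilde\ell$.

*Step 1: β is induced by one linear map $T:V\to W$.*

Call $H=\ker\ell_{y,s}$ *shallow* if $(y,s)$ is a shallow pair. Deleting the middle coordinate identifies $H$ with $X^*\times\mathbb R$. Proposition 7 gives an injective linear map $T_H:H\to W$, unique up to a scalar, such that $T_Hv(p)\in\mathbb R\hat\beta(p)$ whenever $v(p)\in H$.

Say that a linear map $V\to W$ *fits* $H$ if its restriction to $H$ is a nonzero multiple of $T_H$. Two maps which fit the same two distinct shallow hyperplanes $H,H'$ are proportional, because $H\cap H'\neq\{0\}$ and $H+H'=V$.

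Consider
$$G:=\{(p,t,1)\mid p\in\Omega_f,\ f^*(p)<t<f^*(p)+\varepsilon\}.$$
This set is connected and open in $\{\omega=1\}$, and it meets every shallow hyperplane. The shallow hyperplanes through $z=(p,t,1)\in G$ are
$$H_z(y):=\{(p',t',\tau)\mid t'-\tau t=\langle p'-\tau p,y\rangle\},$$
where $y$ ranges over the nonempty open set
$$O_z:=\{y\mid D_f(y,p)<\varepsilon-t+f^*(p)\}.$$

The intersection of two of these hyperplanes has projective dimension at least two and contains $z$, which corresponds to a point of the relevant set $K$. So, by Proposition 7, their maps $T_H$ are proportional on the intersection. Normalize all these maps to have the same value at $z$. They then agree on all pairwise intersections.

Choose noncollinear $y_1,y_2,y_3\in O_z$, and let $T_z:V\to W$ be the linear map extending the maps on $H_z(y_1)$ and $H_z(y_2)$. If $y\in O_z$ is off the line $y_1y_2$, then $H_z(y)$ is spanned by its intersections with these two hyperplanes, so $T_z$ extends its map as well. This applies to $y_3$. For the remaining points of the line $y_1y_2$, repeat the argument with $y_1$ and $y_3$. Thus $T_z$ fits every shallow hyperplane through $z$.

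Suppose that $z''=(p'',t'',1)\in G$ lies in $H_z(y)$, with $y\in O_z$. It also lies in $H_z(y+h)$ for a small $h\neq0$ with $\langle p''-p,h\rangle=0$. Hence $T_z$ and $T_{z''}$ are proportional.

Now fix distinct $y,y'\in O_z$ and $r\in X^*$ with $\langle r,y-y'\rangle=1$. If $z'=(p',t',1)$ is close to $z$, then $y'\in O_{z'}$, and the point
$$z'':=z+\big(t'-t-\langle p'-p,y'\rangle\big)\,(r,\langle r,y\rangle,0)$$
belongs to $G\cap H_z(y)\cap H_{z'}(y')$. So $T_z$ and $T_{z'}$ are proportional. Since $G$ is connected, one map $T$ fits all shallow hyperplanes.

Every $v(p)$ lies in a shallow hyperplane. Indeed, for $r\neq0$, Lemma 1(ii) gives $y$ with $s:=D_f(y,p)<\varepsilon$ and $\langle r,y\rangle>(f^*)'(p;r)$. Then $p$ does not minimize $D_f(y,\cdot)$, so $(y,s)$ is shallow. Consequently,
$$Tv(p)=\kappa(p)\hat\beta(p),\qquad\kappa(p)\neq0,\quad\text{for all }p\in\Omega_f.\tag{11}$$
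The function $\kappa=\omega\circ T\circ v$ is continuous along segments. Replacing $T$ by $-T$ if necessary, we may assume that $\kappa>0$.

*Step 2: $T$ is bijective.*

Let $x\in R_f$. By Lemma 1(iii), the vectors $v(p)$ with $D_f(x,p)=\varepsilon$ span $\ker\ell_{x,\varepsilon}$. Hence (5) and (11) give
$$\tilde\ell_{\alpha x,\delta}\circ T=\nu(x)\,\ell_{x,\varepsilon}\quad\text{with }\nu(x)>0.\tag{12}$$

Suppose that $T(p,t,\tau)=0$. Then $t-\langle p,x\rangle+(f(x)-\varepsilon)\tau=0$ for all $x\in R_f$. But $f$ is not affine on $R_f$. To see this, fix $p_0\in\Omega_f$ and a line meeting $\{D_f(\cdot,p_0)<\varepsilon\}$. A component of their intersection is a bounded interval in $R_f$, and $D_f(\cdot,p_0)$ tends to ε at both of its ends. It follows that $\tau=0$. Since $R_f$ is open, $p=0$ and $t=0$ as well.

The range of $T$ contains every vector $(q,g^*(q),1)$ with $q\in\Omega_g$. It therefore contains $\ker\tilde\ell_{\alpha x,\delta}$ and a vector outside this hyperplane. So $T$ is onto.

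*Step 3: after rescaling, $\omega\circ T=\omega$ and $Te=\mu e$.*

Define
$$E_f:=\{\tau(p,t,1)\mid\tau>0,\ t\geq f^*(p)\}.$$
Every point $(p,t)$ with $t>f^*(p)$ lies on a chord of the graph of $f^*$. Indeed, fix $y\in\operatorname{dom}f$ and take, on a line through $p$, the two points where $D_f(y,\cdot)$ equals $D_f(y,p)+t-f^*(p)$. Thus $E_f$ consists of the positive combinations of the vectors $v(p)$, and (11) gives $TE_f=E_g$.

Put $U_f\xi:=\xi+\varepsilon\omega(\xi)e$ on $V$, and $U_g\xi:=\xi+\delta\omega(\xi)e$ on $W$. Since $\inf_{x\in R_f}D_f(x,p)=0$ for $p\in\Omega_f$,
$$U_fE_f=\{\xi\in E_f\mid\ell_{x,\varepsilon}(\xi)\geq0\text{ for all }x\in R_f\}.$$
The same holds for $g$, so (12) yields $TU_fE_f=U_gE_g$. Therefore the linear bijection
$$J:=U_f^{-1}T^{-1}U_gT$$
maps $E_f$ onto itself.

Set $\phi:=\omega\circ T$ and $d:=\delta T^{-1}e$, so that $T^{-1}U_gT\xi=\xi+\phi(\xi)d$ and $\phi(d)=0$. For $\xi\in E_f$ we have $d+\xi/n\in E_f$ for all $n\geq1$, and hence $\omega(d)\geq0$. If $\omega(d)>0$, the closedness of the epigraph of $f^*$ gives $d\in E_f$. Then $e\in E_g$, which is false. So $\omega(d)=0$. The same argument applied to $Te$ gives $\phi(e)=0$. It follows that
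$$J=I+N,\qquad N\xi:=\phi(\xi)d-\varepsilon\omega(\xi)e,\qquad N^2=0.$$

Hence $v(p)+nNv(p)=J^nv(p)\in E_f$ for every $n\in\mathbb Z$. Writing $Nv(p)=(r,b,0)$, we get
$$f^*(p+nr)\leq f^*(p)+nb\quad\text{for all }n\in\mathbb Z.$$
For $y\in\operatorname{dom}f$, this gives $D_f(y,p+nr)+D_f(y,p-nr)\leq2D_f(y,p)$. Lemma 1(i) forces $r=0$, and then $b=0$. The vectors $v(p)$ span $V$, so $N=0$.

Thus φ is a positive multiple of ω. Rescale $T$ so that $\phi=\omega$. Then $d=\varepsilon e$, that is, $Te=\mu e$.

*Step 4: conclusion.*

Now $\kappa=1$, and evaluating (12) at $e$ gives $\nu=\mu$. Evaluating (12) at $v(p)$ gives
$$D_g(\alpha x,\beta p)=\mu D_f(x,p).$$

Write $T(p,0,0)=(Bp,b(p),0)$ and $T(0,0,1)=(q_0,c_0,1)$. The linear map $B:X^*\to Y^*$ is bijective, because $T$ is bijective and preserves ω and $\mathbb Re$. By (11),
$$\beta p=Bp+q_0,\qquad g^*(\beta p)=\mu f^*(p)+b(p)+c_0.\tag{13}$$
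Evaluating (12) at $(p,0,0)$ and at $(0,0,1)$ gives, for $x\in R_f$ and $p\in X^*$,
$$\langle Bp,\alpha x\rangle=\mu\langle p,x\rangle+b(p),\qquad g(\alpha x)=\mu f(x)+\langle q_0,\alpha x\rangle-c_0.\tag{14}$$

Since $R_f$ is open, taking differences in the first identity shows that each $h\in X$ has a unique $Ah\in Y$ with
$$\langle Bp,Ah\rangle=\mu\langle p,h\rangle\quad\text{for all }p\in X^*.$$
The map $A$ is linear and injective, and it has closed graph. Also $\alpha x=Ax+y_0$ on $R_f$ for some $y_0\in Y$, and $b(p)=\langle Bp,y_0\rangle$. Since $\alpha(R_f)=R_g$ is open, $A$ is onto. Hence $A$ is a continuous isomorphism and $B=\mu(A^*)^{-1}$.

This proves (8) and (10), with $c:=\langle q_0,y_0\rangle-c_0$. Finally, by (13),
$$\langle\beta p,Ax+y_0\rangle-g^*(\beta p)=\mu\big(\langle p,x\rangle-f^*(p)\big)+\langle q_0,Ax\rangle+c$$
for all $x\in X$ and $p\in\Omega_f$. Taking the supremum over $p$ gives (9). ■

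**Remark 1** If the first identity in (10) holds on all of $X$, then (8) defines an isomorphism. So, for admissible convex functions in dimension at least three, the families are isomorphic if and only if (9) holds for some $A$, $y_0$, $q_0$ and $c$.

When the subgradients keep their names, we obtain an integration formula which needs neither the base points nor the tolerance.

**Corollary 9** *Let $f,g$ be admissible on a Banach space $X$ with $\dim X\geq3$. If $\mathcal S_\varepsilon(f)=\mathcal S_\delta(g)$, then there are $y_0\in X$ and $c\in\mathbb R$ such that, with $\mu=\delta/\varepsilon$,*
$$\overline{\operatorname{co}}g(\mu x+y_0)=\mu\,\overline{\operatorname{co}}f(x)+c\quad\text{for all }x\in X.$$

**Proof.** Apply Theorem 8 to the identity of the open set $\Omega_f=\Omega_g$. Formula (8) gives $A=\mu I$ and $q_0=0$. ■

The next consequence identifies a norm from set-theoretic data.

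**Corollary 10** *Two real Banach spaces $X,Y$ of dimension at least three are linearly isometric if and only if $\mathcal S_1(\frac12\|\cdot\|_X^2)$ and $\mathcal S_1(\frac12\|\cdot\|_Y^2)$ are isomorphic.*

**Proof.** Necessity is clear. For sufficiency, replace $x$ by $tx$ in (9), divide by $t^2$, and let $t\to\infty$. This gives $\|Ax\|=\|x\|$. ■

For a differentiable convex function, the Bregman divergence is $B_f(x,y):=D_f(x,\nabla f(y))$. Maps preserving all values of various matrix Bregman divergences were determined in [12]. For admissible generators, one threshold already controls all values.

**Corollary 11** *Let $n\geq3$, and let $f,g$ be admissible convex functions on $\mathbb R^n$ which are strictly convex and differentiable on their domains. Suppose that a bijection $a:\operatorname{dom}f\to\operatorname{dom}g$ satisfies*
$$B_f(x,y)\leq\varepsilon\iff B_g(a(x),a(y))\leq\delta.$$
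*Then $a$ is affine, and $B_g(a(x),a(y))=(\delta/\varepsilon)B_f(x,y)$ for all $x,y\in\operatorname{dom}f$.*

**Proof.** By Lemma 1(i) and strict convexity, $\nabla f$ is a bijection from $\operatorname{dom}f=R_f$ onto $\Omega_f$, and likewise for $g$. The map $\beta:=\nabla g\circ a\circ(\nabla f)^{-1}$ sends $\partial_\varepsilon f(x)$ onto $\partial_\delta g(a(x))$, so it is an isomorphism. By (10) and Lemma 1(iii), $a(x)=Ax+y_0$. The second identity in (10) finishes the proof. ■

The following examples explain the assumptions of Theorem 8. In each of them $\delta=\varepsilon$.

**Example 1** (Dimension one.) The functions $f(x)=x^2/2$ and $g(y)=-\log y$ for $y>0$, extended by $+\infty$, are admissible. The family $\mathcal S_\varepsilon(f)$ consists of all compact intervals of one fixed length. On the other hand,
$$\partial_\varepsilon g(y)=\{q<0\mid -yq\in[a,b]\},$$
where $a<b$ solve $u-1-\log u=\varepsilon$. In the coordinate $\log(-q)$, these are again all compact intervals of one fixed length. So the families are isomorphic, although $\Omega_f$ is a line and $\Omega_g$ is a half-line.

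**Example 2** (Epi-pointedness cannot replace (A1).) Let $K\subset\mathbb R^3$ be a convex body. Its support function $\sigma_K$ is Lipschitz and epi-pointed, with conjugate domain $K$. The members of $\mathcal S_\varepsilon(\sigma_K)$ are $K$ and its intersections with the closed half-spaces whose bounding planes meet $\operatorname{int}K$. The projective map $p\mapsto p/(2+p_3)$ is therefore an isomorphism between the family of the cube $[-1,1]^3$ and that of a frustum of a pyramid. These bodies are not affinely equivalent, so (9) cannot hold.

**Example 3** (Condition (A2) cannot be removed.) Fix $h\neq0$ in $\mathbb R^3$ and $\theta>\varepsilon$. Put $f_\theta(0)=-\theta$, $f_\theta(\pm h)=0$, and $f_\theta=+\infty$ elsewhere. The conjugate is finite everywhere. With $t=\langle p,h\rangle$, the three members of the family are
$$\{t\leq\varepsilon-\theta\},\qquad\{|t|\leq\theta+\varepsilon\},\qquad\{t\geq\theta-\varepsilon\}.$$
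A piecewise affine change of $t$ makes the families for any two values of θ isomorphic. But (9) with $\mu=1$ would force these values to be equal.

**Remark 2** We do not know whether Theorem 8 holds in dimension two. The third dimension is used in Propositions 3, 5 and 7, and in Step 1 of the proof.

## 4 Application to the construction of the lsc convex envelope

The formula of [4, Theorem 13], modelled on Rockafellar's construction [14], uses arbitrarily small tolerances and subtracts one tolerance at every step of a chain. For admissible functions, Lemma 2 gives chains along which no error accumulates. A single tolerance then suffices, and it is subtracted only once.

**Theorem 12** *Let $f$ be admissible on a real Banach space $X$ with $\dim X\geq2$. Fix $\varepsilon>0$ and $x_0\in X$ with $\partial_\varepsilon f(x_0)\neq\emptyset$. Then, for every $x\in X$,*
$$\overline{\operatorname{co}}f(x)=f(x_0)-\varepsilon+\sup\left\{\sum_{i=0}^{n-1}\langle p_i,x_{i+1}-x_i\rangle+\langle p_n,x-x_n\rangle\right\}.$$
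*The supremum is over $n\geq0$ and all chains with $p_i\in\operatorname{bd}\partial_\varepsilon f(x_i)$ for $0\leq i\leq n$, and $p_i\in\operatorname{bd}\partial_\varepsilon f(x_{i+1})$ for $0\leq i<n$.*

**Proof.** Along such a chain, Lemma 1(iii) gives
$$f(x_{i+1})-f(x_i)=\langle p_i,x_{i+1}-x_i\rangle,\qquad D_f(x_n,p_n)=\varepsilon.$$
So the expression in braces, increased by $f(x_0)-\varepsilon$, equals $\langle p_n,x\rangle-f^*(p_n)$. It remains to show that every point of $\Omega_f$ occurs as $p_n$.

Call two points of $\Omega_f$ *linked* if both lie on the boundary of one member of $\mathcal S_\varepsilon(f)$, and consider the equivalence relation generated by links. Fix $p\in\Omega_f$ and $r\neq0$. By Lemma 1(ii), the values $\langle r,y\rangle$ with $D_f(y,p)<\varepsilon$ cover a neighborhood of $(f^*)'(p;r)$. Hence, for every sufficiently small $t>0$, some such $y$ satisfies
$$t\langle r,y\rangle=f^*(p+tr)-f^*(p).$$
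This means that $D_f(y,p+tr)=D_f(y,p)<\varepsilon$. By Lemma 2, the points $p$ and $p+tr$ are linked.

Applying this to $r$ and $-r$ shows that every equivalence class meets every line in a relatively open set. Since $\Omega_f$ is convex, there is only one class. The nonempty bounded closed set $\partial_\varepsilon f(x_0)$ has a boundary point $p_0$. Any $p\in\Omega_f$ is joined to $p_0$ by finitely many links, and these give a chain with $p_n=p$. ■
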